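# A short proof of asymptotic normality in sparse single-index mediation analysis: A stacked-score approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** When many mediators are summarized by an estimated index, the error in that index affects estimates of natural effects at first order. Zhao, Ping, Tu and Li (2026) corrected this error with a profile score and proved that the resulting direct and indirect effect estimators are asymptotically linear and jointly normal. This note gives a shorter proof of their theorem, including its triangular-array case. The uncorrected scores are expanded once, as a single vector, and the index error is removed by a subtraction. The argument also shows that the correction coefficient need not be cross-fitted. For Gaussian mediators, the gradient in the influence function follows from an exact location-shift identity, without differentiating a conditional regression.

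**Keywords:** Cross-fitting; Influence function; Mediation analysis; Neyman orthogonality; Single-index model.

## 1 Introduction

Joint mediation analysis asks how much of an exposure effect passes through a set of mediators. The efficient score for this problem contains a ratio of mediator densities (Tchetgen Tchetgen and Shpitser, 2012), which is hard to estimate in high dimensions. Zhao et al. (2026), hereafter ZPTL, replace the mediators by a sparse outcome index and add a correction for estimating that index. Their main inferential result, Theorem 6, gives the joint limiting distribution of the corrected effect estimators. The proof in their Appendix C.9 is the only one of which we are aware.

The correction belongs to a classical line of work. Combining two estimating equations so that a nuisance error cancels goes back to Neyman (1959); see Chernozhukov et al. (2015) for a modern account. Stacking the equations of a sequential estimator is the device of Newey (1984). Bounding an evaluation-sample average conditionally on the training sample is standard (Schick, 1986; Chernozhukov et al., 2018). Corrections for generated regressors are developed by Escanciano and Pérez-Izquierdo (2023), and the bias caused by a learned representation is studied by Aradillas Fernández et al. (2026). We use the first three ideas, but no theorem from these papers.

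Linear summaries of Gaussian variables have also been studied. The partial covariance in Proposition 1 below is the quantity whose vanishing D'Amour and Franks (2021) use to construct Gaussian deconfounding scores; see also Clivio et al. (2026). A corresponding mean shift appears in the Gaussian covariate-shift model of Pournaderi (2026).

This note makes two simplifications. First, the limit theorem is proved without analyzing the fitted augmented score. ZPTL compute the conditional bias of that score, establish its $L^2$ convergence, bound its empirical fluctuation, and treat the two arm means separately. Here one vector expansion covers all the scores, and the estimated coefficient enters only after averaging. Second, the longest calculation in their Appendix C.9, that of the Gaussian gradient, is replaced by a change of mean in a normal distribution. No lemma or proposition of ZPTL is used.

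Sections 2 and 3 describe the model and the estimators. Section 4 states the results, and Section 5 compares the two proofs. The proofs are in the Appendix.

## 2 Causal definitions, assumptions, and identification

The data are $n$ independent copies of $\mathcal O=(Z,X,M,Y)$, with covariates $Z$, exposure $X\in\{0,1\}$, mediators $M\in\mathbb R^p$ and outcome $Y$. Their law $P$ and the dimension $p$ may depend on $n$. Write $Pg=\int g\,dP$, with any fitted function $g$ held fixed, and let $|\cdot|$ be the Euclidean norm. Put
$$
\mathbb E_x(\cdot)=\mathbb E(\cdot\mid X=x,Z),\qquad \pi=\mathbb P(X=1\mid Z),\qquad \mu(x,m,z)=\mathbb E(Y\mid X=x,M=m,Z=z).
$$
In potential-outcome notation, the targets are
$$
\zeta_0=\mathbb E\{Y(1,M(0))\},\quad \delta_x=\mathbb E\{Y(x,M(x))\},\quad \mathrm{NDE}=\zeta_0-\delta_0,\quad \mathrm{NIE}=\delta_1-\zeta_0 .
$$

**Assumption 1 (Identification; Assumptions 1–7 of ZPTL).** The stable unit treatment value assumption and consistency hold. Given $Z$, the exposure is independent of the joint collection of potential outcomes and mediators. For all $x,x^*,m$,
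$$
Y(x,m)\perp\!\!\!\perp M\mid X=x,Z,\qquad Y(x,m)\perp\!\!\!\perp M(x^*)\mid Z .
$$
The propensity $\pi$ is bounded away from 0 and 1. Given $Z$, the treated mediator density is positive wherever the control density is.

Under Assumption 1, the mediation formula (Pearl, 2001) and covariate adjustment give
$$
\zeta_0=\mathbb E\{\mathbb E_0\,\mu(1,M,Z)\},\qquad \delta_x=\mathbb E(\mathbb E_xY). \tag{1}
$$

**Assumption 2 (Outcome model).** The additive single-index model is correctly specified:
$$
\mu(x,m,z)=\gamma_0+\gamma x+f_0(\theta_0^\top m)+g_2(z),
$$
where $\theta_0$ is an oriented unit vector with support $\mathcal S_0$.

## 3 Estimation

### 3.1 Population Scores

Let the columns of $U$ be an orthonormal basis of the vectors supported on $\mathcal S_0$ and orthogonal to $\theta_0$. Nearby directions and their indices are
$$
\theta_t=\frac{\theta_0+Ut}{\sqrt{1+|t|^2}},\qquad V_t=\theta_t^\top M,\qquad t\in\mathbb R^{|\mathcal S_0|-1}.
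$$
If $|\mathcal S_0|=1$, all tangent quantities below are empty and the correction is zero.

Let $\mu_t=\mathbb E(Y\mid X=1,V_t,Z)$ and $\phi_t=\mathbb E_0\mu_t$. Let $r_t$ be the control-to-treated density ratio of $V_t$ given $Z$. Let $m_t$ be the population least-squares fit of $Y$ in the additive model with direction $\theta_t$. As in ZPTL, $m_t$ is taken to be smooth in $t$, with differentiation under the expectation permitted. The mediation, profile and arm scores are
$$
\begin{aligned}
h_t&=\phi_t+\frac{X}{\pi}\,r_t\,(Y-\mu_t)+\frac{1-X}{1-\pi}\,(\mu_t-\phi_t),\\
s_t&=-2(Y-m_t)\nabla_t m_t,\\
a_x&=\mathbb E_xY+\frac{\mathbf 1(X=x)}{\mathbb P(X=x\mid Z)}\,(Y-\mathbb E_xY).
\end{aligned}
$$
They are stacked into one vector, $q_t=(h_t,s_t,a_0,a_1)$.

The weighted residuals in $h_t$ and $a_x$ have conditional mean zero, so $Ph_t=\mathbb E\phi_t$ and $Pa_x=\mathbb E(\mathbb E_xY)$. Assumption 2 gives $\mu_0=\mu(1,M,Z)$ and $m_0=\mathbb E(Y\mid X,M,Z)$. Since $\nabla_tm_t$ is a function of $(X,M,Z)$, these facts and (1) yield
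$$
Ph_0=\zeta_0,\qquad Ps_0=0,\qquad Pa_x=\delta_x. \tag{2}
$$

Let $G^\top$ and $H$ be the derivatives at zero of $Ph_t$ and $Ps_t$. The matrix $H$ is a Hessian, hence symmetric, and is assumed positive definite. With $A=H^{-1}G$,
$$
A^\top H=G^\top. \tag{3}
$$
Our $s_0,G,H,A$ are the $\mathbf s_T,\mathbf G_T,\mathbf H_T,\mathbf A_T$ of ZPTL.

### 3.2 Index-Augmented Estimators

The sample is divided, independently of the data, into $K$ balanced folds of sizes $n_k$. Let $P_k$ denote the average over fold $k$. The observations outside that fold supply an estimated direction $\theta_{\hat t_k}$, fitted scores $\hat q_k=(\hat h_k,\hat s_k,\hat a_{0k},\hat a_{1k})$, and a coefficient $\hat A_k=\hat H_k^{-1}\hat G_k$. Tangent quantities are expressed in the coordinates above. The estimators are
$$
\hat\zeta_0=\sum_{k=1}^K\frac{n_k}{n}\big(P_k\hat h_k-\hat A_k^\top P_k\hat s_k\big),\qquad
\hat\delta_x=\sum_{k=1}^K\frac{n_k}{n}P_k\hat a_{xk},
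$$
with $\widehat{\mathrm{NDE}}=\hat\zeta_0-\hat\delta_0$ and $\widehat{\mathrm{NIE}}=\hat\delta_1-\hat\zeta_0$.

If a training fit is not of the form $\theta_t$, set $(\hat t_k,\hat q_k,\hat A_k)=(0,q_0,A)$. This convention depends only on that fit's training data. Under the next assumption, it changes the estimators with probability tending to zero.

## 4 Asymptotic Theory

The following is Assumption C6 of ZPTL in stacked notation.

**Assumption 3 (Local score conditions).** The numbers $K$ and $|\mathcal S_0|$ are fixed, and the following hold for each fold.

- **(a)** With probability tending to one, the training fit has support $\mathcal S_0$ and is of the form $\theta_{\hat t_k}$. Moreover, $\hat t_k=O_p(n^{-1/2})$ and $\hat A_k-A=o_p(1)$.
- **(b)** The maps $t\mapsto Ph_t$ and $t\mapsto Ps_t$ have bounded second derivatives near zero.
- **(c)** $P(\hat q_k-q_{\hat t_k})=o_p(n^{-1/2})$ and $P|\hat q_k-q_0|^2=o_p(1)$.
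- **(d)** The vector $q_0$ has finite second moments, and the effect scores in (5) below have positive limiting variances.

When $P$ depends on $n$, the covariance of $q_0$ converges, $q_0-Pq_0$ satisfies the Lindeberg condition, and all bounds, including those on $H$ and $A$, are uniform in $n$.

**Theorem 1 (Theorem 6 of ZPTL).** *Under Assumptions 1–3,*
$$
\sqrt n(\hat\zeta_0-\zeta_0)=\frac1{\sqrt n}\sum_{i=1}^n\Phi(\mathcal O_i)+o_p(1),\qquad \Phi=h_0-\zeta_0-G^\top H^{-1}s_0. \tag{4}
$$
*The effect estimators are asymptotically linear with influence functions*
$$
\Phi_{\mathrm{NDE}}=\Phi-(a_0-\delta_0),\qquad \Phi_{\mathrm{NIE}}=(a_1-\delta_1)-\Phi. \tag{5}
$$
*The vector $\sqrt n(\widehat{\mathrm{NDE}}-\mathrm{NDE},\ \widehat{\mathrm{NIE}}-\mathrm{NIE})$ converges in distribution to a centered normal law with covariance $\lim_n\operatorname{Var}\{(\Phi_{\mathrm{NDE}},\Phi_{\mathrm{NIE}})^\top\}$.*

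ZPTL also impose nuisance product rates, their Assumption C5. These help to verify condition (c), but are not needed once (c) is assumed.

The proof gives two relaxations. The first is not covered by the original argument, which conditions on $\hat A_k$. ZPTL anticipate the second without asserting it.

**Corollary 1.** *Theorem 1 remains true if $\hat A_k$ depends on the entire sample. In addition, the condition $\hat t_k=O_p(n^{-1/2})$ may be replaced by*
$$
|\hat t_k|^2+|\hat A_k-A|\,|\hat t_k|=o_p(n^{-1/2}). \tag{6}
$$

Computing the correction requires an expression for $G$. For Gaussian mediators, the whole function $Ph_t$ has a closed form.

**Proposition 1 (Gaussian gradient).** *Suppose Assumptions 1 and 2 hold, $\mathbb EY^2<\infty$, and*
$$
M\mid X,Z\sim\mathcal N\{\alpha_0+\alpha X+g_1(Z),\ \Sigma\}
$$
*with $\Sigma$ positive definite. Put $\tau=\theta_0^\top\Sigma\theta_0$ and $\nu(v,z)=\gamma_0+\gamma+f_0(v)+g_2(z)$. Then*
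$$
Ph_t=\mathbb E\big[\mathbb E_0\,\nu\{V_0+\Delta(\theta_t),Z\}\big],\qquad
\Delta(\theta)=\theta_0^\top\alpha-\frac{(\theta_0^\top\Sigma\theta)(\theta^\top\alpha)}{\theta^\top\Sigma\theta}. \tag{7}
$$
*Consequently,*
$$
G=-\bar c\,U^\top\Big(\alpha-\frac{\theta_0^\top\alpha}{\tau}\,\Sigma\theta_0\Big),\qquad
\bar c=\frac{\mathbb E\{\operatorname{Cov}(Y,V_0\mid X=0,Z)\}}{\tau}. \tag{8}
$$
*If $f_0$ is locally absolutely continuous and $\mathbb E\{\mathbb E_0|f_0'(V_0)|\}<\infty$, then $\bar c=\mathbb E\{\mathbb E_0f_0'(V_0)\}$, which is the form given by ZPTL.*

Thus reweighting along an incorrect direction translates the true index by a constant. The condition $\mathbb EY^2<\infty$ adds nothing to Assumption 3, since it follows from the square integrability of $a_0$ and $a_1$.

## 5 Discussion

Both proofs of Theorem 1 use Chebyshev's inequality, a Taylor expansion and the identity (3). The saving comes from averaging before correcting. The held-out averages of the mediation and profile scores contain the same index error, so one can be used to remove it from the other. The profile average is already of order $n^{-1/2}$, so any consistent coefficient serves. There is then no bias calculation with a random coefficient, no $L^2$ bound for the augmented score, and no separate argument for the arm means. The convention in Section 3.2 also replaces the oracle-support refits of the original proof.

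For the gradient, the method itself is different. ZPTL derive the conditional law of one index given another and differentiate the reduced regression where that law degenerates. They then cancel the derivatives of the nuisance functions and apply Gaussian conditioning a second time. This requires a twice continuously differentiable link and several derivative envelopes. Identity (7) eliminates the reduced regression before any derivative is taken, and (8) holds without smoothness of the link.

Two limitations are inherited from the original theorem. Assumption 3 is a high-level condition that must be checked for a given fitting algorithm. Also, the result concerns the active-space correction and does not cover the broader correction in Appendix B.3 of ZPTL.

## Appendix A: Proofs

### A.1 Proof of Theorem 1

Write $\approx$ for equality up to $o_p(n^{-1/2})$. For each fold,
$$
P_k(\hat q_k-q_0)=(P_k-P)(\hat q_k-q_0)+P(\hat q_k-q_{\hat t_k})+P(q_{\hat t_k}-q_0).
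$$
Given the training data, the first term is a centered average of independent copies. For every $\varepsilon>0$, conditional Chebyshev's inequality gives
$$
\mathbb P\big\{\sqrt{n_k}\,|(P_k-P)(\hat q_k-q_0)|>\varepsilon\big\}\le \mathbb E\min\big\{1,\ \varepsilon^{-2}P|\hat q_k-q_0|^2\big\},
$$
which tends to zero by (c) and bounded convergence. The second term is $\approx0$ by (c). By (b), the third is $(G^\top\hat t_k,\,H\hat t_k,\,0,\,0)+O_p(|\hat t_k|^2)$, and this remainder is $\approx0$ by (a). Therefore
$$
P_k\hat h_k\approx P_kh_0+G^\top\hat t_k,\qquad
P_k\hat s_k\approx P_ks_0+H\hat t_k,\qquad
P_k\hat a_{xk}\approx P_ka_x. \tag{A.1}
$$

Since $s_0$ has mean zero and bounded variance, the middle relation and (a) give $P_k\hat s_k=O_p(n^{-1/2})$. Consistency of $\hat A_k$ and (3) then yield
$$
\hat A_k^\top P_k\hat s_k\approx A^\top P_k\hat s_k\approx A^\top P_ks_0+G^\top\hat t_k. \tag{A.2}
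$$
Subtracting (A.2) from the first relation in (A.1) removes $\hat t_k$. Averaging over the $K$ folds with weights $n_k/n$ gives
$$
\hat\zeta_0\approx\frac1n\sum_{i=1}^n(h_0-A^\top s_0)(\mathcal O_i),\qquad
\hat\delta_x\approx\frac1n\sum_{i=1}^na_x(\mathcal O_i).
$$
These relations prove (4) and (5). The influence functions are centered by (2), so the central limit theorem finishes the proof for a fixed law.

For a triangular array, $(\Phi_{\mathrm{NDE}},\Phi_{\mathrm{NIE}})$ is a bounded linear image of $q_0-Pq_0$ and inherits the Lindeberg condition. The variances of its two components converge, as does the variance of their sum, which is $\operatorname{Var}(a_1-a_0)$. Hence its covariance matrix converges, and the Lindeberg–Feller theorem applies. ∎

### A.2 Proof of Corollary 1

The derivation of (A.1) does not involve $\hat A_k$, and needs only $|\hat t_k|^2\approx0$ from the index estimate. The coefficient $\hat A_k$ enters only in the first step of (A.2). By (A.1), the error in that step is at most
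$$
|\hat A_k-A|\,\big\{O_p(n^{-1/2})+|H\hat t_k|\big\}.
$$
This is $\approx0$ by consistency of $\hat A_k$ and (6), whatever data were used to compute $\hat A_k$. ∎

### A.3 Proof of Proposition 1

The definitions of $r_t$ and $\mu_t$ give
$$
\phi_t=\mathbb E_1(r_t\mu_t)=\mathbb E_1(r_tY)=\mathbb E_1\{r_t\,\nu(V_0,Z)\}.
$$
Let $\epsilon=M-\mathbb E_1M$. The ratio of the two normal densities of $V_t$ is
$$
r_t=\exp\big(-b^\top\epsilon-\tfrac12b^\top\Sigma b\big),\qquad b=\frac{\theta_t^\top\alpha}{\theta_t^\top\Sigma\theta_t}\,\theta_t .
$$
Multiplication by this weight turns the $\mathcal N(0,\Sigma)$ density of $\epsilon$ into the $\mathcal N(-\Sigma b,\Sigma)$ density. The reweighted treated law of $M$ is therefore its control law translated by $\alpha-\Sigma b$. Since $\theta_0^\top(\alpha-\Sigma b)=\Delta(\theta_t)$ and $Ph_t=\mathbb E\phi_t$, this proves (7).

Write (7) as $Ph_t=F\{\Delta(\theta_t)\}$. The variable $e=V_0-\mathbb E_0V_0$ is $\mathcal N(0,\tau)$ given $X=0$ and $Z$. Moving the translation onto its density gives
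$$
F(u)=\mathbb E\big[\mathbb E_0\{\nu(V_0,Z)\exp(ue/\tau-u^2/(2\tau))\}\big].
$$
For $|u|\le1$, the $u$-derivative of the exponential is bounded by the square-integrable variable $\tau^{-1}(|e|+1)\exp(|e|/\tau)$. The factor $\nu(V_0,Z)=\gamma+\mu(0,M,Z)$ is square integrable under the same law, by positivity and $\mathbb EY^2<\infty$. Differentiation under the expectation is thus valid, and
$$
F'(0)=\tau^{-1}\mathbb E[\mathbb E_0\{\nu(V_0,Z)\,e\}]=\bar c .
$$
Now $\nabla\Delta(\theta_0)=-\alpha+(\theta_0^\top\alpha)\Sigma\theta_0/\tau$, and $\theta_t$ has derivative $U$ at zero. The chain rule gives (8).

Finally, Gaussian integration by parts (Stein, 1981) states that $\operatorname{Cov}\{f(V),V\}=\tau\,\mathbb Ef'(V)$ when $V$ is normal with variance $\tau$, $f$ is locally absolutely continuous and $\mathbb E|f'(V)|<\infty$. Applying it to $f_0$, given $X=0$ and $Z$, proves the last assertion. ∎
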